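# Averaging Delays Sparsity Exponentially in the Randomized Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized sparse Kaczmarz method with averaging (RSKA) computes sparse solutions of linear systems from batches of $\eta$ rows. Its known error bounds improve with $\eta$, and as $\eta\to\infty$ it turns into the linearized Bregman method. We ask what averaging does to the sparsity of the iterates, and find that this limit is singular. For under- and overdetermined Gaussian systems with a sparse solution and a small shrinkage parameter, we prove that the linearized Bregman method converges to that solution but keeps a positive fraction of all entries falsely nonzero forever. In a wide range of relaxation parameters, RSKA with a finite batch almost surely loses all false entries, but the expected time for this is $e^{\Theta(\eta)}$. Afterwards it converges as if the support were known. Hence every large finite batch is asymptotically strictly faster than the full batch with the same relaxation. Both bounds follow from criteria for general matrices, one based on a monotone Rayleigh quotient and one on angles between kernel vectors of submatrices.

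## 1 Introduction

We consider a consistent linear system $Ax=b$ with $A\in\mathbb R^{m\times n}$ and $b\ne0$. For $\lambda>0$, let $\hat x$ be the solution of
$$\min_{x\in\mathbb R^n}\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b.\tag{1.1}$$
Sparse Kaczmarz methods approximate $\hat x$ from a few rows at a time. Each iteration ends with the soft shrinkage $S_\lambda(z)=\max\{|z|-\lambda,0\}\cdot\operatorname{sign}(z)$, which produces exact zeros. Tondji and Lorenz [19] showed that averaging $\eta$ Kaczmarz steps before the shrinkage improves the guaranteed rate of convergence.

A bound on $\|x_k-\hat x\|_2$ does not tell whether $x_k$ is sparse. We therefore study the *identification time*
$$\tau=\inf\{k:\ \operatorname{supp}x_l=\operatorname{supp}\hat x\ \text{ for all }l\ge k\}$$
as a function of the batch size. Nonzero entries of $x_k$ outside $\operatorname{supp}\hat x$ are called *false*.

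### 1.1 Related Work

**Sparse Kaczmarz and averaging.** The randomized Kaczmarz method was analyzed in [18], and averaged versions in [13, 14]. The sparse variant appears in [12], and its linear convergence was proved in [17]. We use RSKA [19] with uniform weights and the standard probabilities.

> **Algorithm 1 (RSKA [19]).**
> **Input:** $A$ with rows $a_i^T\neq0$, $b$, $\lambda$, batch size $\eta$, relaxation $\alpha>0$.
> Set $z_0=x_0=0$. For $k=0,1,\dots$:
> 1. Draw $i_1,\dots,i_\eta$ independently with probabilities $p_i=\|a_i\|_2^2/\|A\|_F^2$.
> 2. Set $z_{k+1}=z_k-\frac\alpha\eta\sum_{l=1}^\eta\frac{\langle a_{i_l},x_k\rangle-b_{i_l}}{\|a_{i_l}\|_2^2}\,a_{i_l}$.
> 3. Set $x_{k+1}=S_\lambda(z_{k+1})$.

For $\eta=\infty$ we replace the average by its expectation. This gives the linearized Bregman method [10, 22], whose standard step is $\alpha=\|A\|_F^2/\|A\|_2^2$. The optimized bound in [19] improves monotonically up to this limit. Gains from larger batches under noise are studied in [20].

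**Support identification.** Linearized Bregman iterations are sign consistent under an irrepresentable condition [15]. Model consistency under nondegeneracy conditions is known for dual gradient descent [7] and for stochastic dual averaging [3, 11]. Without nondegeneracy one obtains an enlarged support [4]. Small degenerate examples for proximal gradient methods are given in [16, 21], and [21] restores identification by an additional thresholding. In problem (1.1) the dual solutions form a polytope, and the iteration itself decides whether its limit is degenerate. We assume neither irrepresentability nor a nondegenerate limit.

**Related techniques.** Lemma 3.1 is a discrete, inhomogeneous counterpart of the monotonicity of Rayleigh quotients along homogeneous gradient flows, see [1]. Angle conditions govern finite termination of relaxation methods for linear inequalities [9]. Exponential exit times under small noise are a classical theme [6].

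### 1.2 Contribution and Organization

To our knowledge, the dependence of $\tau$ on $\eta$ has not been studied. Our results are as follows.

- Suppose that one accurate linearized Bregman iterate has an error whose Rayleigh quotient lies below the spectrum of the support. Then that method never identifies the support, and RSKA needs at least $e^{c\eta}$ iterations with high probability (Theorem 4.4).
- Under an explicit angle condition, RSKA satisfies the matching bound $\mathbb E\tau\le e^{C\eta}$ and converges at the rate of the system restricted to the support (Theorem 4.3). Random sampling alone does not suffice for this (Section 5).
- For Gaussian systems with a small shrinkage parameter, both criteria hold with probability tending to one. The number of persistent false entries is then proportional to $n$, and the asymptotic rate is discontinuous at $\eta=\infty$ (Theorem 4.10).

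Section 2 collects basic facts. Section 3 gives one interpretation of the full batch and one of finite batches. Section 4 contains the analysis, Section 5 two examples, and Section 6 concludes.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for Euclidean and spectral norms. Further, $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and $A_{I,J}$ is the submatrix with rows $I$ and columns $J$. Let $S=\operatorname{supp}\hat x$, $s=|S|$ and $x_{\min}=\min_{j\in S}|\hat x_j|$. The error is $e(z)=S_\lambda(z)-\hat x$, and $e_k=e(z_k)$.

Let $\Delta_\infty$ be the probability simplex in $\mathbb R^m$ and $\Delta_\eta=\{\pi\in\Delta_\infty:\eta\pi\in\mathbb Z^m\}$. We set
$$H_\pi=\sum_i\pi_i\frac{a_ia_i^T}{\|a_i\|^2},\qquad H=H_p=\frac{A^TA}{\|A\|_F^2},\qquad R(v)=\frac{\langle v,Hv\rangle}{\|v\|^2},$$
and denote the smallest eigenvalue of $H_{S,S}$ by $h_S$. If $\pi_k\in\Delta_\eta$ is the empirical distribution of the $k$th batch, then Algorithm 1 reads
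$$z_{k+1}=z_k-\alpha H_{\pi_k}e_k.$$
We call $\alpha H_{\pi_k}$ the *step matrix*. The expectation $\mathbb E$ is taken over the batches, with $A$ fixed.

## 2 Basic notions

Every $z$ splits as $z=S_\lambda(z)+\lambda g(z)$, where $g(z)$ is a subgradient of $\|\cdot\|_1$ at $S_\lambda(z)$. The Bregman distance between $S_\lambda(z)$ and $\hat x$ is
$$D(z)=\tfrac12\|S_\lambda(z)\|^2-\langle z,\hat x\rangle+f(\hat x)=\tfrac12\|e(z)\|^2+B(z),$$
where $B(z)=\lambda(\|\hat x\|_1-\langle g(z),\hat x\rangle)$. An index $j\in S$ contributes at most $2\lambda|\hat x_j|$ to $B(z)$, and it contributes only if $|e(z)_j|\ge|\hat x_j|$. With $\beta=2\lambda/x_{\min}$ we thus have
$$0\le B(z)\le\beta\|e(z)\|^2,\qquad B(z)=0\ \text{ if }\|e(z)\|<x_{\min}.\tag{2.1}$$
The gradient $\nabla D=e$ is 1-Lipschitz. So for any matrix $G$ and $e=e(z)$,
$$D(z-Ge)\le D(z)-\langle e,Ge\rangle+\tfrac12\|Ge\|^2.\tag{2.2}$$
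Together with (2.1) this gives
$$\|e(z-Ge)\|\le\|e\|\qquad\text{if }0\preceq G\preceq2I\text{ and }\|e\|<x_{\min}.\tag{2.3}$$

The *certificates* of $\hat x$ form the polytope $Z=\{z\in\operatorname{Range}(A^T):e(z)=0\}$. The condition $e(z)=0$ means that $z_S=\hat z_S:=\hat x_S+\lambda\operatorname{sign}\hat x_S$ and $|z_j|\le\lambda$ off $S$. A vector $\hat x$ with $A\hat x=b$ solves (1.1) exactly if $Z\neq\emptyset$. We say that $\hat x$ has *margin* $\mu>0$ if some $z\in Z$ satisfies $|z_j|\le(1-\mu)\lambda$ off $S$.

**Lemma 2.1 ([17, Lemma 3.1]).** *There is $\gamma<\infty$ such that $D(z)\le\gamma\|Ae(z)\|^2$ for all $z\in\operatorname{Range}(A^T)$.*

The next lemma is the one-step estimate of [13, 19] in the form we need.

**Lemma 2.2.** *Let $u$ be a random vector with $\|u\|\le1$, and let $\Sigma=\mathbb E\,uu^T$ satisfy $\|\Sigma\|\le\rho$. Let $\hat\Sigma$ be the average of $\eta$ independent copies of $uu^T$, with $\hat\Sigma=\Sigma$ for $\eta=\infty$. Then $\mathbb E\hat\Sigma^2\preceq\frac1\eta\Sigma+(1-\frac1\eta)\Sigma^2$. If $\varphi$ has a 1-Lipschitz gradient and $v=\nabla\varphi(w)$, then*
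$$\mathbb E\,\varphi(w-\alpha\hat\Sigma v)\le\varphi(w)-\alpha\big(1-\tfrac\theta2\big)\langle v,\Sigma v\rangle,\qquad\theta=\alpha\Big(\tfrac1\eta+\big(1-\tfrac1\eta\big)\rho\Big).\tag{2.4}$$

*Proof.* Expand $\hat\Sigma^2$ and use independence and $(uu^T)^2\preceq uu^T$. Then take expectations in the analogue of (2.2) for $\varphi$. ∎

**Theorem 2.3 ([2, Theorem II.13], [8]).** *Let $X$ be an $N\times r$ matrix with independent standard normal entries, where $N\ge r$. For $u>0$, each of the events*
$$\sigma_{\max}(X)>\sqrt N+\sqrt r+u,\qquad\sigma_{\min}(X)<\sqrt N-\sqrt r-u$$
*has probability at most $e^{-u^2/2}$. If $N\to\infty$ and $r/N$ has a positive limit, then $\|X\|/(\sqrt N+\sqrt r)\to1$ in probability.*

## 3 Interpretations

### 3.1 The full batch as a power method

Let $\alpha\|H\|\le1$ and $M=I-\alpha H\succeq0$. Without shrinkage, the error would follow the power method for $M$, and $R(e_k)$ would decrease. The shrinkage disturbs this only through the term $B$.

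**Lemma 3.1.** *Let $e=e(z)\neq0$, $z'=z-\alpha He$ and $e'=e(z')$. Put*
$$r=1-\alpha R(e),\qquad\psi=e'-re,\qquad\delta=B(z)-B(z').$$
*Then*
$$\langle e,e'\rangle\ge r\|e\|^2+\delta,\tag{3.1}$$
*and, if $e'\ne0$,*
$$\alpha\big(R(e)-R(e')\big)\|e'\|^2\ge r\|\psi\|^2-2r\alpha R(e)\,\delta.\tag{3.2}$$

*Proof.* Let $g=g(z)$ and $g'=g(z')$. Then
$$e'=Me-\lambda(g'-g),\qquad\delta=\lambda\langle g'-g,\hat x\rangle.\tag{3.3}$$
Since $g$ and $g'$ are subgradients of the $\ell_1$-norm, we have $\langle S_\lambda(z'),g'-g\rangle\ge0\ge\langle S_\lambda(z),g'-g\rangle$. Hence
$$P:=\lambda\langle e',g'-g\rangle\ge-\delta,\qquad P':=-\lambda\langle e,g'-g\rangle\ge\delta.$$
By (3.3), $\langle e',Me\rangle=\|e'\|^2+P$ and $\langle e,e'\rangle=r\|e\|^2+P'$. The second identity proves (3.1). Expanding $\psi$ with both identities gives
$$\langle\psi,M\psi\rangle+r\|\psi\|^2=\langle e',Me'\rangle-r\|e'\|^2-2r(P+rP').$$
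The left side of (3.2) equals $\langle e',Me'\rangle-r\|e'\|^2$. So (3.2) follows from $M\succeq0$ and $P+rP'\ge-(1-r)\delta$. ∎

### 3.2 Finite batches as a switched system

A *contact pattern* is a pair $(T,\omega)$ with $\emptyset\ne T\subseteq[n]\setminus S$ and $\omega\in\{\pm1\}^T$, such that some $\bar z\in Z$ has $\bar z_T=\lambda\omega$. Given a pattern, put $J=S\cup T$ and $d=|J|$. Let $\Pi$ be the projection onto the cone
$$\mathcal K=\{w\in\mathbb R^J:\ \omega_jw_j\ge0\text{ for }j\in T\}.$$
It replaces entries of the wrong sign by zero.

Suppose that $w=(z-\bar z)_J$ satisfies $\|w\|_\infty<\min\{\lambda,x_{\min}\}$, and that $|z_j|\le\lambda$ off $J$. Then $e(z)$ equals $\Pi w$ on $J$ and vanishes elsewhere. A step with batch distribution $\pi$ therefore acts on $w$ by
$$F_\pi(w)=w-\alpha(H_\pi)_{J,J}\,\Pi w.\tag{3.4}$$
These maps are continuous and positively homogeneous. For finite $\eta$, each $\pi\in\Delta_\eta$ occurs with probability at least $p_{\min}^\eta$, where $p_{\min}=\min_ip_i$. The linearized Bregman method uses only $F_p$.

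**Assumption 1 (general position).**

1. Every square submatrix of $A$ is nonsingular.
2. If $2\le|J|\le m$ and $|I|=|I'|=|J|-1$, then the lines $\ker A_{I,J}$ and $\ker A_{I',J}$ are not orthogonal.
3. No $z\in Z$ has more than $m$ entries of modulus at least $\lambda$.

Under Assumption 1, every contact pattern has $2\le d\le m$. For $|I|=d-1$, let $v_I$ be a unit vector spanning $\ker A_{I,J}$. By part 1 it has no zero entry.

**Definition 3.2.** A contact pattern is *acute* if the signs of the vectors $v_I$ can be chosen so that $v_I\in\mathcal K$ and $\langle v_I,v_{I'}\rangle>0$ for all $I,I'$.

## 4 Convergence analysis

From now on, $\theta=\theta(\alpha,\eta)$ is defined by (2.4) with
$$\rho=\max\Big\{\|H\|,\ \max_{s<|J|\le m,\ |I|=|J|-1}\frac{\|A_{I,J}\|^2}{\|A_{I,[n]}\|_F^2}\Big\}\le1.$$
For $\kappa>0$ let
$$\Theta_\kappa=\{(\alpha,\eta):\ \eta\in\mathbb N,\ \alpha\ge\kappa,\ \theta(\alpha,\eta)\le2-\kappa\}.$$
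The condition $\theta<2$ holds for all $\alpha\in(0,2)$, and it permits large over-relaxation when $\rho$ is small. With $\|H\|$ in place of $\rho$, it is the condition of [19].

We first show that only acute patterns can trap the switched system.

**Lemma 4.1.** *Let Assumption 1 hold, let $\eta\in\mathbb N\cup\{\infty\}$ and $\theta(\alpha,\eta)<2$, and let $(T,\omega)$ be a contact pattern. Suppose that a closed cone $\Omega\subseteq\mathbb R^J$, not necessarily convex, contains a nonzero vector and is invariant under all $F_\pi$ with $\pi\in\Delta_\eta$. If $\Pi w\ne0$ for all $w\in\Omega\setminus\{0\}$, then the pattern is acute.*

*Proof.* By compactness, $\|w\|\le C\|\Pi w\|$ on $\Omega$. We claim that
$$\langle w,v_I\rangle\,v_I\in\Omega\cap\mathcal K\qquad\text{for all }w\in\Omega\text{ and }|I|=d-1.\tag{4.1}$$
We may assume $\langle w,v_I\rangle\ne0$. Iterate (3.4) from $w$, drawing rows only from $I$, with probabilities proportional to $\|a_i\|^2$. The iterates $w_k$ stay in $\Omega$, and $\langle w_k,v_I\rangle$ is constant.

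Apply Lemma 2.2 with $u=(a_i)_J/\|a_i\|$ and $\varphi(w)=\frac12\|\Pi w\|^2$, whose gradient is $\Pi w$. It shows that $\varphi(w_k)$ is a nonnegative supermartingale and that $\sum_k\mathbb E\|A_{I,J}\Pi w_k\|^2<\infty$. So along some realization $(w_k)$ is bounded and $A_{I,J}\Pi w_k\to0$.

A cluster point $\bar w\in\Omega$ satisfies $\langle\bar w,v_I\rangle=\langle w,v_I\rangle\neq0$. Thus $\Pi\bar w$ is a nonzero multiple of $v_I$. As $v_I$ has no zero entry, $\Pi\bar w=\bar w$. This proves (4.1).

The vectors $v_I$ span $\mathbb R^J$, since for $|I_0|=d$ the columns of $A_{I_0,J}^{-1}$ are multiples of them. By (4.1), some $v_I$ lies in $\Omega\cap\mathcal K$ after a choice of sign. By (4.1) and part 2 of Assumption 1, every $v_I$ then does. Now (4.1) with $w=v_{I'}$ gives $\langle v_{I'},v_I\rangle v_I\in\mathcal K$. Since $-v_I\notin\mathcal K$ and the inner product is nonzero, it is positive. ∎

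For $\Lambda>0$, call $z$ *safe* if
$$\|e(z)\|\le x_{\min}/2\qquad\text{and}\qquad|z_j|\le\lambda-\Lambda\|e(z)\|\ \text{ for all }j\notin S.$$
In particular, $z$ is safe if $e(z)=0$. The next lemma steers the iteration to a safe point in a number of steps that depends neither on the batch size nor on the size of the error.

**Lemma 4.2.** *Let Assumption 1 hold and let no contact pattern be acute. For all $\kappa,\Lambda>0$ there are $L\in\mathbb N$ and $\varepsilon_0>0$ with the following property. If $(\alpha,\eta)\in\Theta_\kappa$, $z\in\operatorname{Range}(A^T)$ and $\|e(z)\|\le\varepsilon_0$, then some sequence of at most $L$ batches leads from $z$ to a safe point.*

*Proof.* Let $\ell(z,\alpha,\eta)\le\infty$ be the least number of batches needed. If the lemma fails, there is a *bad sequence* $(z^\nu,\alpha_\nu,\eta_\nu)$, meaning that
$$0<\varepsilon_\nu:=\|e(z^\nu)\|\to0\qquad\text{and}\qquad\ell(z^\nu,\alpha_\nu,\eta_\nu)\to\infty.$$
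Every bad sequence has a subsequence with the following properties:

- $z^\nu\to\bar z\in Z$, $\alpha_\nu\to\alpha>0$, and $e(z^\nu)/\varepsilon_\nu$ converges.
- $\eta_\nu$ is constant or tends to infinity. Call its limit $\eta$, so that $\theta(\alpha,\eta)<2$.
- For each $j\notin S$, the relative slack $(\lambda-|z_j^\nu|)/\varepsilon_\nu$ converges in $[-1,\infty]$.

Let $T$ be the set of indices whose relative slack has a finite limit. It is nonempty, since otherwise $z^\nu$ would be safe for large $\nu$. Among all bad sequences with these properties, choose one with $|T|$ minimal.

With $\omega=\operatorname{sign}\bar z_T$, the pair $(T,\omega)$ is a contact pattern. The vectors $(z^\nu-\bar z)_J/\varepsilon_\nu$ converge to some $w$ with $\|\Pi w\|=1$.

Fix $\pi_1,\dots,\pi_l\in\Delta_\eta$, and choose $\pi_i^\nu\in\Delta_{\eta_\nu}$ converging to $\pi_i$. Let $\tilde z^\nu$ be obtained from $z^\nu$ by these $l$ batches. One step moves $z$ by at most $\alpha_\nu\|e(z)\|$, so all $l$ steps together move it by $O(\varepsilon_\nu)$. For large $\nu$ the coordinates outside $J$ therefore stay in $[-\lambda,\lambda]$, and their relative slacks still tend to infinity. By (3.4),
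$$\frac{(\tilde z^\nu-\bar z)_J}{\varepsilon_\nu}\to\tilde w:=F_{\pi_l}\circ\dots\circ F_{\pi_1}(w),\qquad\frac{\|e(\tilde z^\nu)\|}{\varepsilon_\nu}\to\|\Pi\tilde w\|.\tag{4.2}$$
Moreover, $\ell(\tilde z^\nu,\alpha_\nu,\eta_\nu)\ge\ell(z^\nu,\alpha_\nu,\eta_\nu)-l\to\infty$.

Let $\Omega$ be the closure of the set of nonnegative multiples of all such $\tilde w$, including $w$ itself. It is a closed invariant cone. By Lemma 4.1 it contains some $\bar w\ne0$ with $\Pi\bar w=0$. Then $\omega_j\bar w_j<0$ for some $j\in T$. Hence, for every $N\in\mathbb N$, one of the points $\tilde w$ satisfies $-\omega_j\tilde w_j>N\|\Pi\tilde w\|$.

By (4.2), for large $\nu$ the corresponding $\tilde z^\nu$ has error at most $1/N$, needs at least $N$ batches, and has relative slack at least $N$ at $j$ and at all indices outside $J$. Selecting one such point for each $N$ gives a new bad sequence. After passing to a subsequence, its index set is contained in $T\setminus\{j\}$. This contradicts minimality. ∎

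### 4.1 General results

**Theorem 4.3 (Upper bound).** *Let Assumption 1 hold and let no contact pattern be acute. For every $\kappa>0$ there is $C=C(A,\hat x,\lambda,\kappa)$ such that, for all $(\alpha,\eta)\in\Theta_\kappa$,*
$$\mathbb E\,\tau\le e^{C\eta}.$$
*Moreover, $\limsup_k\|e_k\|^{1/k}\le\sqrt{Q_\eta}$ almost surely, where*
$$Q_\eta=\Big\|(I-\alpha H_{S,S})^2+\tfrac{\alpha^2}\eta\big(H_{S,S}-H_{S,S}^2\big)\Big\|\le1-\alpha(2-\theta)h_S.$$

*Proof.* Write $D_k=D(z_k)$. By Lemmas 2.1 and 2.2 there is $q\in(0,1)$, the same for all of $\Theta_\kappa$, with $\mathbb E[D_{k+1}\mid z_k]\le qD_k$. Note that $\alpha\le2/\rho$. Apply Lemma 4.2 with
$$\Lambda=\frac{2\sqrt2}{\rho\,(1-q^{1/4})}.$$

Suppose that $z_k$ is safe, so that $D_k=\frac12\|e_k\|^2$. Say that a *failure* occurs after $l$ further steps if $D_{k+l}>2q^{l/2}D_k$. For given $l$ this has conditional probability at most $q^{l/2}/2$. By the maximal inequality for the supermartingale $q^{-l/2}D_{k+l}$, no failure ever occurs with probability at least $1/2$. In that case
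$$\|e_{k+l}\|\le\sqrt2\,q^{l/4}\|e_k\|<x_{\min},\qquad\|z_{k+l}-z_k\|\le\alpha\sum_{i\ge0}\|e_{k+i}\|\le\Lambda\|e_k\|$$
for all $l$, and hence $\tau\le k$.

Now divide time into trials. Once the previous trial has ended, a new one starts as soon as $\|e_k\|\le\varepsilon_0$. If no safe point is reached within $L$ steps, the trial ends. Otherwise it ends at the first failure after its first safe point.

Given the past, a trial never ends with probability at least $\frac12p_{\min}^{L\eta}$. So the expected number of trials is at most $2p_{\min}^{-L\eta}$. Given the past, each trial contributes at most $L+\sum_llq^{l/2}$ to $\tau$ in expectation. The total waiting time outside the trials is at most $\#\{k:\|e_k\|>\varepsilon_0\}$. Therefore
$$\mathbb E\tau\le\frac{2D_0}{\varepsilon_0^2(1-q)}+2p_{\min}^{-L\eta}\Big(L+\sum_{l\ge1}lq^{l/2}\Big)\le e^{C\eta}.$$

Almost surely, for all large $k$, the error is supported on $S$ and has norm less than $x_{\min}$. It is then multiplied by $I-\alpha(H_{\pi_k})_{S,S}$ in each step. Let $\Phi_{k,l}$ be the product of these independent matrices from time $l$ to time $k-1$. By Lemma 2.2, $\mathbb E\|\Phi_{k,l}\|_F^2\le sQ_\eta^{k-l}$. Markov's inequality and the Borel–Cantelli lemma give $\limsup_k\|\Phi_{k,l}\|^{1/k}\le\sqrt{Q_\eta}$ almost surely, for all $l$ simultaneously. The bound on $Q_\eta$ follows from $H_{S,S}^2\preceq\rho H_{S,S}$. ∎

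The lower bound needs no general position. Note that $R(e_k)<h_S$ forces $x_k$ to have a false entry.

**Theorem 4.4 (Lower bound).** *Let $\alpha\|H\|\le1$ and $R_0\le h_S$. Suppose that the linearized Bregman method satisfies*
$$0<\|e_{k_0}\|<x_{\min},\qquad R(e_{k_0})<R_0\tag{4.3}$$
*for some $k_0$.*

*(a) For all $k\ge k_0$ this method satisfies $e_k\neq0$, $R(e_k)<R_0$ and $\|e_{k+1}\|\ge(1-\alpha R_0)\|e_k\|$. In particular, $\tau=\infty$.*

*(b) There is $c>0$ such that RSKA, with any $\eta\in\mathbb N$ and any relaxation $\alpha'$ with $|\alpha'-\alpha|\le c$, satisfies*
$$\mathbb P\big(e_k\ne0\text{ and }R(e_k)<R_0\text{ for all }k_0\le k\le e^{c\eta}\big)\ge1-2me^{-c\eta}.$$

*Proof.* (a) By (2.3) the errors stay below $x_{\min}$, so $\delta=0$ in Lemma 3.1. Since $R(e_k)<R_0$ implies $r>0$, the claim follows from (3.1) and (3.2) by induction.

(b) Choose $R(e_{k_0})<R_1<R_2<R_0$ such that $[R_1,R_2]$ contains no eigenvalue of any principal submatrix of $H$. Let
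$$\mathcal U=\{z:\ 0<\|e(z)\|<x_{\min},\ R(e(z))\le R_2\}.$$
We use the notation of Lemma 3.1. We claim that $\|\psi\|/\|e\|$ is bounded away from zero on the part of $\mathcal U$ where $R(e)\ge R_1$.

If not, then along some sequence $e/\|e\|\to v$ and $e'/\|e\|\to rv$, where $r=1-\alpha R(v)>0$. Let $V=\operatorname{supp}v$. For $j\in V$ we eventually have $g_j=g'_j$. On $S$ this holds because both errors are below $x_{\min}$. Off $S$ it holds because $e_j$ and $e'_j$ have the same nonzero sign. By (3.3), $(Mv)_V=rv_V$. Thus $R(v)\in[R_1,R_2]$ is an eigenvalue of $H_{V,V}$, a contradiction.

By this claim, (2.3) and Lemma 3.1, there is $R_3<R_2$ such that
$$R(e')\le R_3\quad\text{and}\quad\|e'\|\ge(1-\alpha R_2)\|e\|\qquad\text{for all }z\in\mathcal U.$$
Replacing $\alpha H$ by a step matrix $G\succeq0$ with $\|G-\alpha H\|\le\zeta\le1$ changes $e'$ by at most $\zeta\|e\|$, and (2.3) still applies. So for small $\zeta$, the set $\mathcal U$ is invariant under all such steps.

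The linearized Bregman iterate $z_{k_0}$ is an interior point of $\mathcal U$, and it depends continuously on the first $k_0$ step matrices. After decreasing $\zeta$, every run therefore lies in $\mathcal U$ from time $k_0$ on, for as long as all its step matrices have been within $\zeta$ of $\alpha H$.

Choose $c\in(0,\alpha)$ with $c+\alpha m\sqrt c\le\zeta$. If $\|\pi_k-p\|_\infty\le\sqrt c$, then $\|\alpha'H_{\pi_k}-\alpha H\|\le\zeta$. By Hoeffding's inequality, this condition on $\pi_k$ fails with probability at most $2me^{-2c\eta}$. A union bound over the first $\lfloor e^{c\eta}\rfloor$ batches finishes the proof. ∎

**Remark 4.5 (Optimal relaxation).** The parameter $\alpha^*=(\frac1\eta+(1-\frac1\eta)\|H\|)^{-1}$ recommended in [19] tends to $1/\|H\|$ as $\eta\to\infty$. Part (b) with $\alpha=1/\|H\|$ therefore covers it for large $\eta$.

**Remark 4.6 (Size of the rate gap).** Let $A$ have full column rank and let $\lambda_{\min}(H)<R_0\le h_S$. Suppose that $\hat x$ is not orthogonal to the lowest eigenspace of $H$. For $\lambda=0$ we have $e_k=-M^k\hat x$, so (4.3) holds for some $k_0$. By continuity it holds for all small $\lambda>0$. The rate of the full batch is then essentially set by $\sigma_{\min}(A)$, whereas the rate in Theorem 4.3 is set by $\sigma_{\min}(A_{[m],S})$.

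### 4.2 Gaussian matrices

We now fix $\lambda$ and a vector $\hat x\ne0$ with $s<m$. We draw $A$ with independent standard normal entries and set $b=A\hat x$.

Assumption 1 then holds almost surely. Parts 1 and 2 exclude the zero sets of finitely many nonzero polynomials. For part 2, express the kernel vectors by cofactors, and note that their inner product is nonzero when the two submatrices have full rank and the same rows. For part 3, a fixed nonzero vector in $\mathbb R^{m+1}$ almost surely avoids the row space of an $m\times(m+1)$ Gaussian matrix.

We exclude small acute patterns by a probability estimate, and large ones by a deterministic argument.

**Lemma 4.7.** *Fix $J$ with $2\le d=|J|\le m$. The probability that the vectors $v_I$ can be signed to have pairwise positive inner products is at most $(m-d+2)\,2^{-(m-d+1)}$.*

*Proof.* Condition on the first $d-2$ rows of $A_{[m],J}$. Their common kernel is a plane. Each of the other $l=m-d+2$ rows cuts this plane in one of the lines $\mathbb Rv_I$, and these $l$ lines are independent and uniformly distributed. Planar vectors with pairwise positive inner products lie in a sector of opening less than $\pi/2$. So from one of the lines, all others are reached by a counterclockwise rotation of less than $\pi/2$. This has probability at most $l\,2^{-(l-1)}$. ∎

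**Lemma 4.8.** *Let $A$ be any matrix satisfying Assumption 1, with smallest positive singular value $\sigma_+$. If $\hat x$ has margin $\mu$, then every acute pattern satisfies*
$$|T|\le\frac{2\sqrt{mn}\,\|A\|_{\max}}{\mu\,\sigma_+}.$$

*Proof.* Let $\bar z\in Z$ realize the pattern, and let $z^c\in Z$ realize the margin. Write $\bar z-z^c=A^Ty$ with $\|y\|\le2\lambda\sqrt n/\sigma_+$. Then $(A^Ty)_S=0$, and $u_j:=\omega_j(A^Ty)_j\ge\mu\lambda$ for $j\in T$.

Minimize $\|y'\|_1$ subject to $(A^Ty')_J=(A^Ty)_J$. There is a minimizer $y'$ supported in a set $I_0$ of $d$ rows. With $W=A_{I_0,J}^{-1}$ we have
$$y'_i=\sum_{j\in T}u_j\,\omega_jW_{ji}\qquad(i\in I_0).$$
Column $i$ of $W$ is a multiple of $v_{I_0\setminus\{i\}}\in\mathcal K$. So all terms of this sum have the same sign. Also, $1=\sum_iW_{ji}A_{ij}\le\|A\|_{\max}\sum_i|W_{ji}|$. Hence
$$\sqrt m\,\|y\|\ge\|y'\|_1=\sum_{j\in T}u_j\sum_i|W_{ji}|\ge\frac{|T|\,\mu\lambda}{\|A\|_{\max}}.\qquad∎$$

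**Proposition 4.9.** *Let $N=\max\{m,n\}$ and $\epsilon=|m-n|/N>0$. Outside an event of probability at most $m2^{-(m-s)/2}+N^{-2}+e^{-\epsilon^2N/32}$, the following holds. If $\hat x$ has margin*
$$\mu\ge\frac{140\sqrt{\min\{m,n\}}\,(\ln N)^{3/2}}{\epsilon\,(m-s)},$$
*then no contact pattern is acute.*

*Proof.* Let $t_0=(m-s)\ln2/(4\ln N)$. By Lemma 4.7, an acute pattern with $|T|\le t_0$ exists with probability at most
$$\sum_{1\le t\le t_0}n^t\,m\,2^{t-(m-s)-1}\le m(2n)^{t_0}2^{-(m-s)}\le m2^{-(m-s)/2}.$$
The bound $\|A\|_{\max}\le3\sqrt{\ln N}$ fails with probability at most $N^{-2}$. By Theorem 2.3, the bound $\sigma_+\ge\epsilon\sqrt N/4$ fails with probability at most $e^{-\epsilon^2N/32}$. If both hold, Lemma 4.8 shows that every acute pattern has
$$|T|\le\frac{24\sqrt{\min\{m,n\}\ln N}}{\epsilon\mu}\le t_0.\qquad∎$$

The proposition holds for every $\lambda$. If $m$ and $n$ are proportional and $\epsilon$ and $1-s/m$ are bounded away from zero, the required margin tends to zero.

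We come to the main result. Since $\hat x$ and $\lambda$ can be scaled together, we normalize $\|\hat x\|=1$. The hypothesis on $x_{\min}$ below allows any sparsity $s=o(m/\ln^2m)$ when the nonzero entries have comparable size.

**Theorem 4.10 (Gaussian case).** *Let $m,n\to\infty$ with $m/n\to\chi\in(0,\infty)\setminus\{1\}$. Let $\|\hat x\|=1$ and $x_{\min}\sqrt m/\ln m\to\infty$. There is $K_0=K_0(\chi)$ such that, for every fixed $K\ge K_0$ and $\lambda=K/\sqrt m$, there are $c_0,\varepsilon>0$ depending only on $\chi$ and $K$ with the following property. With probability tending to one over $A$, the vector $\hat x$ solves (1.1) and these statements hold.*

*(a) For every $\alpha\in(0,1/\|H\|]$ there is $k_0$ such that, for all $k\ge k_0$, the linearized Bregman iterate $x_k$ has at least $c_0n$ false entries and*
$$\|e_{k+1}\|\ge\big(1-(1-\varepsilon)\alpha h_S\big)\|e_k\|>0.$$

*(b) For every such $\alpha$ there is $c>0$ such that, with probability at least $1-2me^{-c\eta}$, all RSKA iterates with $k_0\le k\le e^{c\eta}$ have at least $c_0n$ false entries.*

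*(c) There is $C$ such that, for $1\le\alpha\le n/(50\ln n)$ and every finite $\eta\ge\alpha$, RSKA satisfies $\mathbb E\tau\le e^{C\eta}$ and, almost surely,*
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le\sqrt{Q_\eta}=1-\alpha h_S+O(1/\eta).$$

*The constants $k_0,c,C$ may depend on the instance, but not on $\eta$.*

*Proof.* Put $\hat A=A/\|A\|$ and $\hat G=\hat A^T\hat A$. Let $\hat R=R/\|H\|\le1$ and $t=\alpha\|H\|\in(0,1]$, so that $\alpha H=t\hat G$. By Theorem 2.3,
$$m/\|A\|^2\to h:=\chi/(1+\sqrt\chi)^2\in(0,1).$$
The hypotheses give $s\le x_{\min}^{-2}=o(m)$ and $\beta\ln m\to0$. We use two properties that hold with probability tending to one.

- **(E1)** For each fixed $\varepsilon'>0$ there is $c'>0$ such that $|\hat R(v)-h|\le\varepsilon'$ for all $v\ne0$ with at most $c'n$ nonzero entries.
- **(E2)** $\|S_\lambda(\frac12\hat G\hat x)_{S^c}\|\ge c_1$ for some $c_1=c_1(\chi,K)>0$.

Property (E1) follows from Theorem 2.3 and a union bound over supports. It implies $\hat R(\hat x)\to h$ and $h_S/\|H\|\to h$.

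For (E2), note that $(\hat G\hat x)_j=\xi_j\|A\hat x\|/\|A\|^2$ for $j\notin S$, where the $\xi_j$ are independent standard normal variables. The factor $\|A\hat x\|/\|A\|^2$ equals $(h+o(1))/\sqrt m$. A positive fraction of the indices has $|\xi_j|\ge8K/h$, and each of them contributes at least $\lambda^2=K^2/m$ to the squared norm.

Steps 2–4 below concern the linearized Bregman method, and all their estimates are uniform in $t$.

*Step 1: a certificate.* This is a standard argument, see [5]. Let $v'$ consist of the $\lfloor c'n\rfloor$ entries of $v$ of largest modulus, so that $\|v-v'\|\le\|v\|_1/\sqrt{\lfloor c'n\rfloor}$. Apply (E1) with $\varepsilon'=h/2$ to $v'$, and use $\|\hat A\|=1$ and $\|v_S\|_1\le\sqrt s\|v\|=o(\sqrt m)\|v\|$. This gives $C_0=C_0(\chi)\ge1$ with
$$\|v\|\le C_0\big(\|\hat Av\|+\|v_{S^c}\|_1/\sqrt m\big)\qquad\text{for all }v.\tag{4.4}$$
We have $\|\hat z_S\|\le1+\lambda\sqrt s\le2$. So the functional $v\mapsto\langle\hat z_S,v_S\rangle$ is dominated by twice the right side of (4.4). By the Hahn–Banach theorem it splits into two functionals, one dominated by each summand. This yields $z^c=\hat A^Ty^c$ with
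$$\|y^c\|\le2C_0,\qquad z^c_S=\hat z_S,\qquad\|z^c_{S^c}\|_\infty\le2C_0/\sqrt m.$$
For $K\ge K_0:=4C_0$, the vector $\hat x$ thus solves (1.1) and has margin $1/2$.

*Step 2: the error falls below $x_{\min}$ quickly.* Write $z_k=\hat A^Ty_k$, where $y_0=0$ and $y_{k+1}=y_k-t\hat Ae_k$. By the margin and the monotonicity of subgradients,
$$\langle y_k-y^c,\hat Ae_k\rangle=\langle z_k-z^c,e_k\rangle\ge\|e_k\|^2+\tfrac\lambda2\|(e_k)_{S^c}\|_1.$$
Hence $\|y_k-y^c\|$ is nonincreasing, and so it is at most $2C_0$. The same inequality then gives $\|(e_k)_{S^c}\|_1/\sqrt m\le\|\hat Ae_k\|$. By (4.4), $\|e_k\|\le2C_0\|\hat Ae_k\|$.

For large $m$ we have $\beta\le\frac12$, and therefore $D\le\|e\|^2$. Now (2.2) gives $D(z_{k+1})\le(1-t/(8C_0^2))D(z_k)$, so that
$$\|e_k\|^2\le2\exp\big(-tk/(8C_0^2)\big).$$
Since $x_{\min}\ge m^{-1/2}$, there is $k_0\ge k_1:=\lceil1/t\rceil$ with $\|e_{k_0}\|<x_{\min}$ and $tk_0=O(\ln m)$.

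*Step 3: the Rayleigh quotient is almost monotone until then.* Let $r_k,\psi_k,\delta_k$ be as in Lemma 3.1. Put $\beta_k=B(z_k)/\|e_k\|^2\in[0,\beta]$ and $c_2=(1-h)/4$. We show by induction that, for $k\le k_0$, we have $e_k\ne0$ and
$$\hat R(e_k)\le\hat R(e_0)\exp\Big(2(\beta_0-\beta_k)+C_1\beta tk-\frac{c_2}t\sum_{l<k}\|\psi_l\|^2\Big),\tag{4.5}$$
where $C_1$ depends only on $h$.

Assume this for some $k<k_0$. As $\beta\to0$ and $\beta tk_0\to0$, we have $\hat R(e_k)\le h+o(1)$, and hence $r_k\ge2c_2$. Since $\|e_{k+1}\|\le2\|e_k\|$, (2.1) gives $\delta_k\ge-4\beta\|e_k\|^2$. By (3.1),
$$\|e_{k+1}\|\ge(r_k-4\beta)\|e_k\|\ge c_2\|e_k\|>0.$$
We also have $\|e_{k+1}\|\ge(1-t)\|e_k\|$. Together these give $\|e_k\|^2/\|e_{k+1}\|^2\le1+C_2t$ with $C_2=C_2(h)$. Using $1-t\le r_k\le1$, we obtain
$$\frac{r_k\delta_k}{\|e_{k+1}\|^2}\le(1+C_2t)\beta_k-(1-t)\beta_{k+1}\le\beta_k-\beta_{k+1}+(C_2+1)\beta t.$$
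Since $\hat R\le1$ and $\|e_{k+1}\|^2\le2$, inequality (3.2) implies
$$\hat R(e_{k+1})\le\hat R(e_k)\Big(1+\frac{2r_k\delta_k}{\|e_{k+1}\|^2}-\frac{c_2}t\|\psi_k\|^2\Big).$$
With $C_1=2(C_2+1)$ and $1+x\le\exp(x)$, this proves (4.5) for $k+1$.

*Step 4: the Rayleigh quotient drops by a fixed factor.* Let $\Gamma=\sum_{l<k_1}\|\psi_l\|$ and $\bar r_k=r_0\cdots r_{k-1}\ge(1-t)^k$. From $e_0=-\hat x$ and $e_{k+1}=r_ke_k+\psi_k$ we get $\|e_k+\bar r_k\hat x\|\le\Gamma$ for $k\le k_1$. Since $z_{k_1}=-t\hat G\sum_{k<k_1}e_k$ and $tk_1\le2$,
$$\|z_{k_1}-\bar t\,\hat G\hat x\|\le2\Gamma,\qquad\text{where }\ \bar t:=t\sum_{k<k_1}\bar r_k\ge1-(1-t)^{k_1}\ge\tfrac12.$$
By (E2),
$$\Gamma\ge\|(e_{k_1})_{S^c}\|=\|S_\lambda(z_{k_1})_{S^c}\|\ge c_1-2\Gamma.$$
Hence $\sum_{l<k_1}\|\psi_l\|^2\ge\Gamma^2/k_1\ge c_1^2t/18$. By (4.5) there is $\varepsilon=\varepsilon(\chi,K)>0$ with
$$\hat R(e_{k_0})\le(h+o(1))\exp(-c_2c_1^2/18)\le(1-3\varepsilon)h.$$

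*Step 5: parts (a) and (b).* Put $R_0=(1-2\varepsilon)h\|H\|$. Then $R_0\le(1-\varepsilon)h_S$, and (4.3) holds. By (E1) with $\varepsilon'=\varepsilon h$, every $v$ with $R(v)<R_0$ has more than $c'n$ nonzero entries. At least $c_0n:=c'n/2$ of them lie outside $S$. Theorem 4.4 gives (a) and (b).

*Step 6: part (c).* By Step 1 and Proposition 4.9, no contact pattern is acute. It remains to bound $\rho$. Let $N=\max\{m,n\}$. There are at most $N^{2d}$ pairs $(I,J)$ with $|J|=|I|+1=d$. By Theorem 2.3, each satisfies $\|A_{I,J}\|\le2\sqrt d+\sqrt{6d\ln N}$, except with probability $N^{-3d}$.

With probability tending to one, these bounds hold for all $d\ge2$, all rows satisfy $\|a_i\|^2\ge n/2$, and $\|H\|=O(1/n)$. Then $\rho\le25\ln n/n$ for large $n$. For the stated parameters we get $\theta\le\alpha/\eta+\alpha\rho\le3/2$ and $\alpha\|H\|\le1/2$. Theorem 4.3 with $\kappa=1/2$ gives (c). ∎

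**Remark 4.11 (Finite batch versus full batch).** Fix an instance from Theorem 4.10 and $\alpha$ as in part (c). Over any fixed number of iterations, RSKA converges in probability to the linearized Bregman method as $\eta\to\infty$. Table 1 shows that their long-run behavior nevertheless differs. In particular, every sufficiently large finite batch has a strictly better asymptotic rate per iteration than the full batch.

| | RSKA, $\eta<\infty$ | linearized Bregman |
|---|---|---|
| false entries for large $k$ | none, almost surely | at least $c_0n$ |
| expected identification time | $e^{\Theta(\eta)}$ | $\infty$ |
| asymptotic error factor | $\le1-\alpha h_S+O(1/\eta)$ | $\ge1-(1-\varepsilon)\alpha h_S$ |

*Table 1. Long-run behavior in the setting of Theorem 4.10.*

## 5 Examples

Two small systems show that these effects can occur for every $\lambda>0$, and that the angle condition in Theorem 4.3 cannot be dropped. Let $\hat x=(1,0)^T$ and
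$$A_1=\begin{pmatrix}1&4\\1&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&4\\1&2\end{pmatrix}.$$
Both matrices satisfy Assumption 1.

Consider a convergent run whose step matrices $G$ all satisfy
$$0<G_{11}<1,\qquad G_{22}\le1,\qquad G_{12}\ge G_{11}.\tag{5.1}$$
Write $e_k=(-\xi_k,u_k)^T$. If $\xi_k>0$ and $u_k\ge0$, then
$$z_{k+1,1}-\lambda-1\le-(1-G_{11})\xi_k-G_{12}u_k<0,$$
so $\xi_{k+1}>0$. If moreover $u_k>0$, then $u_{k+1}=(1-G_{22})u_k+G_{12}\xi_k>0$. Until the second entry first becomes nonzero, we have $z_{k,2}\ge z_{k,1}\ge0$. Since $z_{k,1}\to1+\lambda$, this entry does become positive, and then it stays positive. So (5.1) implies $\tau=\infty$.

**Example 5.1 (Exponential delay).** For $A_1$ we have $H=\frac1{19}\begin{pmatrix}2&3\\3&17\end{pmatrix}$. The linearized Bregman method satisfies (5.1) whenever $\alpha\|H\|\le1$. Its error eventually follows the linear iteration $e_{k+1}=Me_k$ and has the sign pattern of the lowest eigenvector of $H$. Hence
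$$R(e_k)\to\frac{19-\sqrt{261}}{38}<\frac2{19}=h_S,$$
and Theorem 4.4 applies. The kernel vectors $(-4,1)^T$ and $(1,1)^T$ have a negative inner product, so no pattern is acute. For $\alpha=1$ and every $\lambda>0$ we obtain $\mathbb E\tau=e^{\Theta(\eta)}$.

For $\eta=\alpha=1$, the error is eventually multiplied by $16/17$ with probability $17/19$, and by $1/2$ otherwise. The resulting asymptotic factor is $(16/17)^{17/19}\,2^{-2/19}\approx0.881$. The linearized Bregman method with its standard step has the factor $1-\frac{19-\sqrt{261}}{19+\sqrt{261}}\approx0.919$. Here one row per iteration is asymptotically faster than both rows.

**Example 5.2 (An acute pattern).** For $A_2$ the kernel vectors are $(-4,1)^T$ and $(-2,1)^T$, so the patterns are acute. For $\alpha\le1$, every possible step matrix satisfies (5.1). Thus $\tau=\infty$ almost surely, for every $\eta$ and every $\lambda>0$. The same holds for all matrices near $A_2$.

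## 6 Conclusion

Averaging improves the global error bound of the sparse Kaczmarz method, but it can postpone exact sparsity by a time that is exponential in the batch size. We proved matching exponential bounds under two criteria for general matrices, and verified both for Gaussian systems with a small shrinkage parameter. On these systems the full batch never produces sparse iterates in the long run, and it has a strictly worse asymptotic rate than large finite batches.

The constants in the exponents come from compactness arguments, so their dependence on the dimensions remains open. For Gaussian matrices, the upper bound is proved for relaxations up to order $n/\ln n$, while the lower bound holds up to the standard linearized Bregman step. We also do not know whether every acute pattern can trap the iteration.
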